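\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\li}{li}

\title{The Smallest Support Size of Integer Solutions to $m$ Linear Equations, up to an Additive $O(m)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider how many nonzero entries an integer solution to $Ax=b$ may need when $A$ has $m$ rows and integer entries of absolute value at most $t$. Dubey and Liu gave an upper bound in terms of products of primes, and showed that it is attained by certain matrices with large entries. We show that their bound is within $(\frac12+o(1))m$ of the truth as $m\to\infty$, uniformly for all $t\ge1$, and already for $0/1$ matrices. This determines every term of the asymptotic expansion of the worst-case support size in powers of $1/\log\log(\sqrt m\,t)$. The construction is explicit: it replaces large entries by blocks of small entries through a perturbation of low rank.
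\end{abstract}

\section{Introduction}
\label{sec:intro}

The aim of this paper is to determine the worst-case sparsity of integer solutions to linear equations with bounded coefficients. For $A\in\Z^{m\times n}$, write $\mathcal L(A):=\{Ax\mid x\in\Z^n\}$, and let $\|x\|_0$ be the number of nonzero entries of $x$. The two quantities of interest are
\begin{align*}
 f(A)&:=\max_{b\in\mathcal L(A)}\min\{\|x\|_0\mid Ax=b,\ x\in\Z^n\},\\
 h(m,t)&:=\max\{f(A)\mid A\text{ is an integer matrix with $m$ rows},\ \|A\|_\infty\le t\},
\end{align*}
where $\|A\|_\infty$ is the largest absolute value of an entry. If $A$ has full row rank, let $\Gamma(A)$ and $\gcd(A)$ be the maximum and the greatest common divisor of the absolute values of its $m\times m$ minors.

The known bounds are conveniently stated with one function. Let $p_1=2,p_2=3,\dots$ be the primes, and for real $s\ge1$ put
\[
 \Pi(s):=p_2p_3\cdots p_k\cdot p_{k+1}^{\,s-k},\qquad k=\lfloor s\rfloor .
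\]
This is an increasing bijection of $[1,\infty)$. Its inverse, which we denote by $\kappa$, satisfies $\kappa(\gamma)\sim\log\gamma/\log\log\gamma$. Dubey and Liu \cite[Theorem 1]{DL} proved that $\Gamma(A)/\gcd(A)\ge\Pi(f(A)/m)^m$ for every $A$ of full row rank $m$. Equivalently,
\begin{equation}
\label{eq:DL}
 f(A)\le m\,\kappa(\gamma)\qquad\text{whenever}\qquad \Gamma(A)/\gcd(A)\le\gamma^m .
\end{equation}
Hadamard's inequality allows $\gamma=\sqrt m\,\|A\|_\infty$, so that \cite[Corollary 8 and Theorem 2]{DL}
\begin{equation}
\label{eq:DLh}
 h(m,t)\le m\,\kappa(\sqrt m\,t)=O\left(\frac{m\log(\sqrt m\,t)}{\log\log(\sqrt m\,t)}\right).
\end{equation}

The second half of their main theorem says that \eqref{eq:DL} is attained. However, the matrices that attain it have $\|A\|_\infty=\gamma$, whereas Hadamard's inequality only forces $\|A\|_\infty\ge\gamma/\sqrt m$. They give $h(m,t)\ge m\lfloor\kappa(t)\rfloor$, which for $t=1$ is the trivial bound $m$. This leaves open whether small entries guarantee much sparser solutions than \eqref{eq:DL} does.

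Our main result strengthens the tightness statement. Up to $o(m)$, the bound \eqref{eq:DL} is attained for every entry size $t$ and every $\gamma$ up to a factor $\sqrt{\log m}$ below Hadamard's bound. Throughout, $\varepsilon_m:=\log\log\log m/\log\log m$.

\begin{theorem}
\label{thm:main}
There are absolute constants $C$ and $m_0$ with the following property. Let $m\ge m_0$ and $t\ge1$ be integers, and let $\gamma$ be a real number with
\[
 1\le\gamma\le t\sqrt{m/\log m}.
\]
Then there is a matrix $A$ with $m$ rows, full row rank and entries in $\{0,1,\dots,t\}$ such that
\[
 \Gamma(A)\le\gamma^m\qquad\text{and}\qquad f(A)\ge m\,\kappa(\gamma)-C\varepsilon_m m .
\]
\end{theorem}

Taking $\gamma$ as large as possible confines $h(m,t)/m$ to an interval of length at most $\frac12+o(1)$.

\begin{theorem}
\label{thm:h}
For all integers $m,t\ge1$ we have $h(m,t)=m\,\kappa(\sqrt m\,t)-O(m)$. For $m\ge m_0$ and all $t\ge1$, more precisely,
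\begin{equation}
\label{eq:window}
 0\le\kappa(\sqrt m\,t)-\frac{h(m,t)}m\le\frac{\log\log m}{2\log\log(\sqrt m\,t)}+O(\varepsilon_m)\le\frac12+O(\varepsilon_m).
\end{equation}
The same holds if $h(m,t)$ is defined using only matrices with entries in $\{0,1,\dots,t\}$.
\end{theorem}

This error is smaller than the error term in the prime number theorem. We therefore obtain a full expansion in terms of the logarithmic integral $\li$.

\begin{corollary}
\label{cor:li}
There is an absolute constant $c>0$ such that, whenever $L:=\log(\sqrt m\,t)\ge2$,
\[
 h(m,t)=m\li(L)+O\bigl(mLe^{-c\sqrt{\log L}}\bigr).
\]
In particular, for every fixed integer $J\ge1$,
\[
 h(m,t)=\frac{mL}{\log L}\left(\sum_{i=0}^{J-1}\frac{i!}{(\log L)^i}+O_J\Bigl(\frac1{(\log L)^J}\Bigr)\right).
\]
\end{corollary}

The upper bounds in Theorem \ref{thm:h} and Corollary \ref{cor:li} come from \eqref{eq:DLh}. The contribution of this paper is the matching lower bounds.

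\paragraph{Overview.} Section \ref{sec:literature} reviews earlier bounds and the sources of our tools. Section \ref{sec:indep} gives a test for integral independence by ranks modulo primes. Section \ref{sec:small} contains the main tool: a large multiple of the identity matrix differs from a matrix with small entries by a matrix of low rank. In Section \ref{sec:f} we apply this to every entry of a nearly extremal matrix and prove Theorem \ref{thm:main}. Theorem \ref{thm:h} and Corollary \ref{cor:li} are deduced in Section \ref{sec:h}.

\paragraph{Notation.} Logarithms are natural unless a base is shown, and implied constants are absolute unless indicated. Empty products equal $1$. We write $[0:t]:=\{0,1,\dots,t\}$. The unit vectors are $e_i$, the all-ones vector is $\one$, and $I_N$ is the identity matrix of order $N$. The Kronecker product is $\otimes$ and the Frobenius norm is $\|\cdot\|_F$. For an integer matrix $X$ and a prime $p$, $\rk_pX$ is the rank of $X$ over $\F_p$.

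\section{Related work}
\label{sec:literature}

Support bounds in terms of $m$ and $t$ were first obtained for nonnegative integer solutions, and they carry over to $h(m,t)$ by changing signs of columns. Eisenbrand and Shmonin \cite{ES} proved the bound $2m\log_2(4mt)$. Aliev, De Loera, Eisenbrand, Oertel and Weismantel \cite{ADEOW} lowered it to $2m\log_2(2\sqrt m\,t)$, and gave examples that nearly match its dependence on $t$. Abdi, Cornu\'ejols, Guenin and Tun\c{c}el \cite{ACGT} give upper bounds and examples for the related problem of dyadic solutions.

The closest works are \cite{DL} and the earlier paper of Aliev, Averkov, De Loera and Oertel \cite{AADO}. The latter bounds $f(A)-m$ by the number of prime factors of $|\det B|/\gcd(A)$, each prime being counted at most $m$ times, where $B$ is any nonsingular $m\times m$ submatrix. The extremal example of \cite{DL}, which has precursors in \cite{ADEOW,AADO}, is
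\begin{equation}
\label{eq:example}
 I_m\otimes\begin{pmatrix}P/p_1&\cdots&P/p_k\end{pmatrix},\qquad P=p_1\cdots p_k .
\end{equation}
It has $f=km$, largest entry $\Pi(k)$ and $\Gamma=\Pi(k)^m$. Our construction starts from this example. We know of no published lower bound on $h(m,t)$ that accounts for the factor $\sqrt m$ in \eqref{eq:DLh}.

That factor is known to be necessary in questions about the \emph{size} of integer kernel vectors; see Alon and V\~u \cite{AV} and, recently, Kuhlmann, Oertel and Wengiel \cite{KOW}. There one needs minors that are large relative to their greatest common divisor. A large support requires more: the minors must consist mostly of many different small primes, each causing a large drop in rank.

Our main tool, Lemma \ref{lem:small}, borrows two ideas from design theory. The first is to place rows of an orthogonal matrix along the lines of a finite geometry, which produces a Gram matrix of low rank with a large diagonal and small off-diagonal entries. This is the construction of Steiner equiangular tight frames by Fickus, Mixon and Tremain \cite{FMT}, which goes back to Goethals and Seidel \cite{GS}. The second is the existence of weighing matrices of every weight in orders that are powers of two, due to Geramita, Pullman and Wallis \cite{GPW}. It allows us to prescribe the diagonal exactly.

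\section{Proof of Theorems \ref{thm:main} and \ref{thm:h}}
\label{sec:proof}

\subsection{Integral independence}
\label{sec:indep}

Following \cite{DL}, call a matrix \emph{integrally independent} if none of its columns is an integer combination of the other columns. The next fact is part of \cite[Proposition 3]{DL}.

\begin{fact}
\label{fact:indep}
If $A\in\Z^{m\times n}$ is integrally independent, then $f(A)=n$.
\end{fact}

Indeed, an integer solution to $Ax=A\one$ with $x_i=0$ would express column $i$ through the others. We find integrally independent columns with the following test.

\begin{lemma}
\label{lem:test}
Let $\mathcal P$ be a finite set of primes, and let $X$ be an integer matrix whose columns are partitioned into blocks $X_p$, $p\in\mathcal P$. Let $X_{-p}$ be $X$ with the block $X_p$ deleted, and put
\[
 n_p(X):=\rk_pX-\rk_pX_{-p}.
\]
Then some $\sum_{p\in\mathcal P}n_p(X)$ columns of $X$ form an integrally independent matrix.
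\end{lemma}

\begin{proof}
For each $p$, select $n_p(X)$ columns of $X_p$ that are linearly independent over $\F_p$ modulo the span of the columns of $X_{-p}$. If a selected column of $X_p$ were an integer combination of the other selected columns, reduction modulo $p$ would contradict this choice.
\end{proof}

The advantage of this test is that $n_p(X)$ changes little under a perturbation of low rank.

\subsection{Replacing large entries by small ones}
\label{sec:small}

We use weighing matrices in the following form. The result is due to \cite{GPW}; we include a short proof.

\begin{lemma}
\label{lem:weighing}
Let $R$ be a power of two and let $w$ be an integer with $0\le w<R$. Then there is $W\in\{0,\pm1\}^{R\times R}$ with $WW^\top=wI_R$.
\end{lemma}

\begin{proof}
We construct a skew-symmetric $W$ with $W^2=-wI_R$, by induction on $R$. For $R=1$ take $W=0$. The matrices
\[
 H=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad H'=\begin{pmatrix}0&1\\-1&0\end{pmatrix}
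\]
satisfy $H^2=2I_2$, $H'^2=-I_2$ and $HH'=-H'H$. Given $W$ for $(R,w)$ and $\eta\in\{0,1\}$, the matrix $W\otimes H+\eta I_R\otimes H'$ is therefore skew-symmetric with square $-(2w+\eta)I_{2R}$. Its entries lie in $\{0,\pm1\}$ because $W$ has zero diagonal.
\end{proof}

The next lemma is the key step. Its hypotheses place no arithmetic restriction on $a$.

\begin{lemma}
\label{lem:small}
Let $N,t\ge1$ and $a$ be integers. There are a matrix $B\in[0:t]^{N\times N}$, a $0/1$ matrix $Z$ with at most
\[
 2^{10}\left(\frac{a^2}{t^2}+N^{2/3}\right)
\]
columns, and an integer matrix $Y$, such that $B=aI_N+ZY$.
\end{lemma}

\begin{proof}
The case $a=0$ is trivial, so assume $a\ne0$. Let $R$ be the least power of two with $R\ge|a|/t+N^{1/3}$. Then
\[
 R\ge2,\qquad |a|\le t(R-1),\qquad N\le R^3,\qquad R^2\le8\bigl(a^2/t^2+N^{2/3}\bigr).
\]
Write $|a|=\alpha(R-1)+w$ with integers $0\le\alpha\le t$ and $0\le w<R-1$. By Lemma \ref{lem:weighing},
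\[
 |a|I_R=\alpha W_1W_1^\top+W_2W_2^\top
\]
for some $W_1,W_2\in\{0,\pm1\}^{R\times R}$. Expand each product as a sum over columns, and write each column as a difference of two $0/1$ vectors. This expresses $-aI_R$ as a sum of $Q:=8R$ terms $\pm uv^\top$ with $u\in\{0,1\}^R$ and $v\in[0:t]^R$. Rewrite each term with a minus sign as $-uv^\top=(\one-u)v^\top-\one v^\top$. Since $Q$ is a power of two, we may index the terms by the field $\F_Q$. We obtain
\begin{equation}
\label{eq:sum}
 \sum_{\lambda\in\F_Q}u_\lambda v_\lambda^\top=-aI_R+\one y^\top,
 \qquad u_\lambda\in\{0,1\}^R,\quad v_\lambda\in[0:t]^R,\quad y\in\Z^R .
\end{equation}

Let $S_\lambda$ be the $Q^2\times Q$ incidence matrix between the points of the plane $\F_Q^2$ and its lines of slope $\lambda$. Then $S_\lambda S_\lambda^\top-I_{Q^2}$ is the $0/1$ matrix that marks the pairs of distinct points joined by a line of slope $\lambda$. Two distinct points lie on only one line, so these $Q$ matrices have pairwise disjoint supports. Hence all entries of
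\[
 B':=\sum_{\lambda\in\F_Q}\bigl(S_\lambda S_\lambda^\top-I_{Q^2}\bigr)\otimes u_\lambda v_\lambda^\top
\]
lie in $[0:t]$. By \eqref{eq:sum},
\[
 B'=aI_{Q^2R}+\sum_{\lambda\in\F_Q}(S_\lambda\otimes u_\lambda)(S_\lambda\otimes v_\lambda)^\top-(I_{Q^2}\otimes\one)(I_{Q^2}\otimes y)^\top .
\]
Thus $B'=aI_{Q^2R}+Z'Y'$, where $Y'$ is integral and $Z'$ consists of the columns of all the $S_\lambda\otimes u_\lambda$ and of $I_{Q^2}\otimes\one$. This is a $0/1$ matrix with $2Q^2=128R^2\le2^{10}(a^2/t^2+N^{2/3})$ columns. Since $Q^2R\ge N$, we may take for $B$ the leading $N\times N$ submatrix of $B'$, for $Z$ the first $N$ rows of $Z'$, and for $Y$ the first $N$ columns of $Y'$.
\end{proof}

\subsection{Lower bound on $f(A)$}
\label{sec:f}

The example \eqref{eq:example} has an integer number of columns per row. Rounding $\kappa(\gamma)$ down to an integer could cost almost $m$ columns, so we first build a variant with $d$ rows and $kd+j$ columns.

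Fix integers $k\ge1$ and $0\le j<d$. Put
\[
 \mathcal P:=\{p_1,\dots,p_{k+j}\},\qquad P:=p_1\cdots p_k,\qquad D:=p_{k+1}\cdots p_{k+j},\qquad\beta:=\lfloor D^{1/d}\rfloor+1 .
\]
Define $\phi(v):=\sum_{i=1}^dv_i\beta^{i-1}$ for $v\in\Z^d$. Since $\beta^d>D$, every integer $0\le z\le D$ has a vector of digits $\delta(z)\in[0:\beta-1]^d$ with $\phi(\delta(z))=z$. Let $T$ be the $d\times d$ matrix with columns
\[
 \beta e_1-e_2,\quad\dots,\quad\beta e_{d-1}-e_d,\quad\delta(D).
\]
Let $G=G(k,d,j)$ be the matrix with column blocks
\[
 G_p:=\begin{cases}(P/p)\,T&\text{if }p\mid P,\\ P\,\delta(D/p)&\text{if }p\mid D,\end{cases}\qquad p\in\mathcal P .
\]
For $d=1$ we have $T=(1)$, and $G$ is the row vector in \eqref{eq:example}.

\begin{lemma}
\label{lem:G}
The matrices $T$ and $G$ have the following properties.
\begin{enumerate}
\item[(P1)] $|\det T|=D$.
\item[(P2)] $n_p(G)=d$ if $p\mid P$, and $n_p(G)=1$ if $p\mid D$.
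\item[(P3)] $\|G\|_F\le dP\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add $\beta^{i-1}$ times row $i$ of $T$ to row $1$, for every $i\ge2$. The first row becomes $(0,\dots,0,D)$. The submatrix complementary to the entry $D$ is triangular with diagonal entries $-1$. This proves (P1).

If $p\mid P$, then $G_{-p}$ vanishes modulo $p$, while $G_p$ is invertible modulo $p$ by (P1). If $p\mid D$, then $p$ divides the value of $\phi$ on every column of $G_{-p}$, but does not divide $\phi(G_p)=PD/p$. This proves (P2).

Finally, $\|T\|_F^2\le(d-1)(\beta^2+1)+d(\beta-1)^2\le2d\beta^2$, and the sum of $p^{-2}$ over all primes is less than $\frac12$. Hence $\|G\|_F^2\le dP^2\beta^2+jdP^2\beta^2\le d^2P^2\beta^2$.
\end{proof}

We now apply Lemma \ref{lem:small} to the entries of $G$. Each prime affected by the perturbation loses some columns. To keep the loss uniform in $t$, we first take out a factor of size at most $t$, whose primes lose nothing.

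\begin{prop}
\label{prop:construction}
Let $G=G(k,d,j)$, and let $m\ge d$ and $t\ge1$ be integers. Let $\ell\in[0:k]$ be the least index with $p_{\ell+1}\cdots p_k\le t$. Let $\sigma\ge t$ be an upper bound on the Euclidean norms of the columns of $G$, and put
\[
 r:=2^{15}\left(\frac{\|G\|_F^2}{t^2}+(\ell+2)d^2m^{2/3}\right).
\]
Then there is an integrally independent matrix $A\in[0:t]^{m\times n}$ of full row rank with
\[
 n\ge\Bigl(k+\frac jd\Bigr)m-3(\ell+j)r\qquad\text{and}\qquad\Gamma(A)\le(2m)^{2r}\sigma^m .
\]
\end{prop}

\begin{proof}
\emph{Construction.} Put $N:=\lfloor m/d\rfloor$, $K:=p_{\ell+1}\cdots p_k$ and $t':=\lfloor t/K\rfloor$. Then $t'\ge1$ and $t/2\le Kt'\le t$. For $p\in\mathcal P$, let $g_p:=K/p$ if $p\mid K$, and $g_p:=K$ otherwise. Each $U_p:=G_p/g_p$ is an integer matrix, and $U_p=(P/K)T$ for all $p\mid K$.

Let $\mathcal U$ be the list consisting of $(P/K)T$ and the $\ell+j$ matrices $U_p$ with $p\nmid K$. Together these matrices have at most $(\ell+2)d^2$ entries. Since $PT=2G_2$, the squares of these entries sum to at most
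\[
 \frac{5\|G\|_F^2}{K^2}\le\frac{20\,t'^2\|G\|_F^2}{t^2}.
\]
For an integer $a$, let $B(a)$ and $Z(a)$ be given by Lemma \ref{lem:small} with parameters $N$ and $t'$. For $U\in\mathcal U$, form $\overline U$ by replacing each entry $a$ with $aI_N$, and form $\widehat U$ by replacing it with $B(a)$. Append $m-dN$ zero rows to both.

Define a $0/1$ matrix $Z$ with $m$ rows as follows. For each entry $a$ of a matrix in $\mathcal U$, lying in row $i$ say, include the columns of $e_i\otimes Z(a)$, padded with zeros. Also include the last $m-dN<d$ unit vectors of $\Z^m$. The number of columns of $Z$ is at most
\[
 2^{10}\left(\frac{20\|G\|_F^2}{t^2}+(\ell+2)d^2m^{2/3}\right)+d\le r,
\]
and every column of every $\widehat U-\overline U$ lies in $\mathcal L(Z)$. Define $X$ and $M$ by their blocks:
\[
 X_p:=\begin{cases}g_p\begin{pmatrix}\widehat U_p&Z\end{pmatrix}&\text{if }p\mid K,\\[2pt] g_p\widehat U_p&\text{otherwise,}\end{cases}
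 \qquad
 M_p:=\begin{cases}g_p\begin{pmatrix}\overline U_p&0\end{pmatrix}&\text{if }p\mid K,\\[2pt] g_p\overline U_p&\text{otherwise.}\end{cases}
\]
The entries of $X$ lie in $[0:Kt']\subseteq[0:t]$. Apart from zero rows and columns, $M$ equals $G\otimes I_N$. The columns of $X-M$ lie in $\mathcal L(Z)$, so $X-M$ has rank at most $r$ over every field.

\emph{Number of columns.} Let $p\mid K$. Then $p\mid g_q$ for all $q\ne p$, so $X_{-p}$ vanishes modulo $p$. Since $p\nmid g_p$, the span of $X_p$ over $\F_p$ contains the columns of $Z$ and $\widehat U_p$, and hence those of $\overline U_p$. By (P1), $U_p=(P/K)T$ is invertible modulo $p$, so the span contains the first $dN$ unit vectors. The remaining unit vectors are columns of $Z$. Therefore $n_p(X)=m$.

For the other primes, each of the two ranks defining $n_p$ changes by at most $r$ when $M$ is replaced by $X$. So $n_p(X)\ge Nn_p(G)-2r$. By (P2) and $r\ge d$, this is at least $m-3r$ for the $\ell$ primes dividing $P/K$, and at least $m/d-3r$ for the $j$ primes dividing $D$. Lemma \ref{lem:test} now gives an integrally independent matrix $A'$ formed by at least $(k+j/d)m-3(\ell+j)r$ columns of $X$.

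Let $u$ be the rank of $A'$. Obtain $A$ by adjoining $m-u$ unit vectors that raise the rank to $m$. These new columns occur in no linear dependence, so $A$ is integrally independent.

\emph{Minors.} A nonsingular $m\times m$ submatrix of $A$ contains all the new columns. Hence $\Gamma(A)=|\det X'|$ for some $u\times u$ submatrix $X'$ of $X$, an empty determinant being $1$. Write $X'=M'+E$, where $M'$ is the corresponding submatrix of $M$. The columns of $M'$ have norm at most $\sigma$. Those of $E$ have norm at most $\sqrt m\,t+\sigma\le2m\sigma$.

Expand $\det(M'+E)$ by multilinearity in the columns. A term that takes more than $r$ columns from $E$ vanishes, because $E$ has rank at most $r$. At most $(m+1)^r\le(2m)^r$ terms remain. By Hadamard's inequality, each has absolute value at most $(2m)^r\sigma^u$. As $\sigma\ge1$, we get $\Gamma(A)\le(2m)^{2r}\sigma^m$.
\end{proof}

To choose the parameters, we need to know that $\kappa$ varies slowly.

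\begin{fact}
\label{fact:kappa}
Let $1\le\gamma\le\gamma'$ and $k=\lfloor\kappa(\gamma)\rfloor$. Then $p_{k+1}\ge\log\gamma/\log4$ and $\kappa(\gamma')-\kappa(\gamma)\le\log_2(\gamma'/\gamma)$. If $\gamma\ge16$, then also
\[
 \kappa(\gamma')-\kappa(\gamma)\le\frac{\log(\gamma'/\gamma)}{\log\log\gamma-1}.
\]
\end{fact}

The first claim follows from $\gamma\le\Pi(k+1)\le4^{p_{k+1}}$, since the product of the primes up to $y$ is at most $4^y$ \cite[Chapter XXII]{HW}. The other two follow because $\log\Pi$ is piecewise linear with slope at least $\log p_{k+1}$ on $[k,\infty)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We assume that $m$ exceeds a sufficiently large absolute constant, and we use the prime number theorem in the form $p_i\sim i\log i$. By Fact \ref{fact:indep}, it suffices to find a suitable integrally independent matrix with enough columns.

\emph{Case 1: $\gamma>m^{1/4}$.} Replacing $t$ by $\min\{t,\lfloor\gamma/2\rfloor\}$ preserves the hypothesis on $\gamma$, so we may assume $t\le\gamma/2$. Let $d:=\lceil\log\log m\rceil$. Let $s=k+j/d$, with $0\le j<d$, be the largest multiple of $1/d$ not exceeding $\kappa(\gamma/d^2)$, and let $G=G(k,d,j)$.

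By Fact \ref{fact:kappa} we have $p_{k+1}=\Omega(\log m)$. It follows that $k\ge d$ and $p_{k+j}\le p_{2k}\le3p_{k+1}$. Thus $\beta\le2D^{1/d}\le6p_{k+1}^{j/d}$. Since $P=2\Pi(k)$, property (P3) gives
\[
 \|G\|_F\le dP\beta\le12d\,\Pi(s)\le\frac{12\gamma}d\le\frac\gamma2 .
\]
We may therefore apply Proposition \ref{prop:construction} with $\sigma=\gamma/2$.

If $\ell\ge1$, then $p_\ell\cdots p_k>t$ by the minimality of $\ell$, and so $2^{\ell-1}\le P/t\le\gamma/t\le\sqrt m$. Hence $\ell=O(\log m)$. Using $\gamma^2/t^2\le m/\log m$, we get
\[
 r=O\left(\frac{\gamma^2}{d^2t^2}+d^2m^{2/3}\log m\right)=O\left(\frac m{d^2\log m}\right).
\]
The resulting matrix satisfies
\[
 \Gamma(A)\le e^{O(m/d^2)}(\gamma/2)^m\le\gamma^m\qquad\text{and}\qquad f(A)\ge sm-O(m/d^2).
\]
Finally, Fact \ref{fact:kappa} gives
\[
 s\ge\kappa(\gamma/d^2)-\frac1d\ge\kappa(\gamma)-\frac{2\log d}{\log\log(\gamma/d^2)-1}-\frac1d=\kappa(\gamma)-O(\varepsilon_m).
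\]

\emph{Case 2: $\gamma\le m^{1/4}$.} Here we construct a $0/1$ matrix. Let $s:=\kappa(\gamma)-m^{-1/4}$. If $s<1$, take $A=I_m$. Otherwise put
\[
 k:=\lfloor s\rfloor,\qquad m_2:=\lfloor(s-k)m\rfloor,\qquad m_1:=m-m_2 .
\]
By Fact \ref{fact:kappa} we have $k=O(\log m)$, and therefore $\Pi(k+1)\le\gamma p_{k+1}=O(m^{1/3})$.

Apply Proposition \ref{prop:construction} twice with $t=1$. First use $G(k,1,0)$ with $m_1$ rows and $\sigma=\Pi(k)$. Then, if $m_2>0$, use $G(k+1,1,0)$ with $m_2$ rows and $\sigma=\Pi(k+1)$. In both applications $\|G\|_F\le4\sigma$ and $\ell\le k+1$, so $r=O(m^{2/3}\log m)$.

Let $A$ be the block diagonal matrix formed from the resulting matrices. It is integrally independent and has full row rank, and
\[
 f(A)\ge km+m_2-O(m^{2/3}\log^2m)\ge m\,\kappa(\gamma)-O(m^{3/4}).
\]
Moreover, $\Gamma$ is multiplicative over the diagonal blocks, and $\Pi(s)\le2^{-m^{-1/4}}\gamma$ by Fact \ref{fact:kappa}. Hence
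\[
 \Gamma(A)\le e^{O(m^{2/3}\log^2m)}\,\Pi(s)^m\le e^{O(m^{2/3}\log^2m)}\,2^{-m^{3/4}}\gamma^m\le\gamma^m .\qedhere
\]
\end{proof}

\subsection{Asymptotics of $h(m,t)$}
\label{sec:h}

It remains to compare the largest $\gamma$ allowed in Theorem \ref{thm:main} with Hadamard's bound.

\begin{proof}[Proof of Theorem \ref{thm:h}]
The upper bound on $h(m,t)$ is \eqref{eq:DLh}. For the lower bound, first let $m\ge m_0$, where we may assume that $m_0$ is large. Put $L:=\log(\sqrt m\,t)$ and $\gamma:=t\sqrt{m/\log m}$. Then $\log\gamma\ge L/2$ and $\log L\ge\log\log m-\log2$. By Fact \ref{fact:kappa},
\[
 \kappa(\sqrt m\,t)-\kappa(\gamma)\le\frac{\log\log m}{2(\log L-2)}=\frac{\log\log m}{2\log L}+O\left(\frac1{\log\log m}\right)\le\frac12+O\left(\frac1{\log\log m}\right).
\]
Theorem \ref{thm:main} gives $h(m,t)/m\ge\kappa(\gamma)-C\varepsilon_m$, and \eqref{eq:window} follows.

If $m<m_0$, use the example \eqref{eq:example} with $k=\lfloor\kappa(t)\rfloor$. It gives $h(m,t)\ge km$, and $\kappa(\sqrt m\,t)-k\le1+\log_2\sqrt{m_0}$ by Fact \ref{fact:kappa}. All the matrices used have entries in $[0:t]$, which proves the last assertion.
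\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:li}]
Let $\pi(y)$ be the number of primes up to $y$, and let $\vartheta(y)$ be the sum of their logarithms. The prime number theorem with the classical error term \cite[Theorem 6.9]{MV} states that both $\vartheta(y)-y$ and $\pi(y)-\li(y)$ are $O(ye^{-c\sqrt{\log y}})$ for $y\ge2$ and some absolute $c>0$.

Let $k=\lfloor\kappa(\sqrt m\,t)\rfloor$. By the definition of $\kappa$,
\[
 \vartheta(p_k)\le L+\log2<\vartheta(p_k)+\log p_{k+1}.
\]
Since $p_{k+1}\le2p_k$, this gives $p_k=L+O(Le^{-c\sqrt{\log L}})$. Hence $k=\pi(p_k)=\li(L)+O(Le^{-c\sqrt{\log L}})$. By Theorem \ref{thm:h}, $h(m,t)=km+O(m)$, which proves the first formula. The second is the usual asymptotic expansion of $\li$.
\end{proof}

\begin{remark}
By \eqref{eq:window}, we have $h(m,t)=m\,\kappa(\sqrt m\,t)-o(m)$ whenever both $m$ and $\log\log t/\log\log m$ tend to infinity. For fixed $t$, we do not know where $h(m,t)/m$ lies within the remaining interval of length $\frac12+o(1)$.

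Closing this interval cannot be done by sharpening the term $a^2/t^2$ in Lemma \ref{lem:small}, which is optimal up to a constant. Indeed, let $\|B\|_\infty\le t$, $|a|\ge2t$ and $E=B-aI_N$. The standard trace inequality (see, e.g., \cite{Alon}) gives
\[
 \operatorname{rank}E\ge\frac{(\operatorname{tr}E)^2}{\|E\|_F^2}\ge\frac{Na^2}{9a^2+4Nt^2}\ge\frac1{13}\min\left\{N,\frac{a^2}{t^2}\right\}.
\]
\end{remark}

\begin{thebibliography}{AADLO22}

\bibitem[AADLO22]{AADO} I.~Aliev, G.~Averkov, J.~A. De Loera and T.~Oertel. Sparse representation of vectors in lattices and semigroups. \emph{Mathematical Programming}, 192:519--546, 2022.

\bibitem[ACGT23]{ACGT} A.~Abdi, G.~Cornu\'ejols, B.~Guenin and L.~Tun\c{c}el. Dyadic linear programming and extensions. arXiv:2309.04601, 2023.

\bibitem[ADLE$^+$18]{ADEOW} I.~Aliev, J.~A. De Loera, F.~Eisenbrand, T.~Oertel and R.~Weismantel. The support of integer optimal solutions. \emph{SIAM Journal on Optimization}, 28:2152--2157, 2018.

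\bibitem[Alo09]{Alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem[AV97]{AV} N.~Alon and V.~H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A}, 79:133--160, 1997.

\bibitem[DL23]{DL} Y.~Dubey and S.~Liu. On the smallest support size of integer solutions to linear equations. arXiv:2307.08826, 2023.

\bibitem[ES06]{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Operations Research Letters}, 34:564--568, 2006.

\bibitem[FMT12]{FMT} M.~Fickus, D.~G. Mixon and J.~C. Tremain. Steiner equiangular tight frames. \emph{Linear Algebra and its Applications}, 436:1014--1027, 2012.

\bibitem[GPW74]{GPW} A.~V. Geramita, N.~J. Pullman and J.~S. Wallis. Families of weighing matrices. \emph{Bulletin of the Australian Mathematical Society}, 10:119--122, 1974.

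\bibitem[GS70]{GS} J.~M. Goethals and J.~J. Seidel. Strongly regular graphs derived from combinatorial designs. \emph{Canadian Journal of Mathematics}, 22:597--614, 1970.

\bibitem[HW79]{HW} G.~H. Hardy and E.~M. Wright. \emph{An Introduction to the Theory of Numbers}. Oxford University Press, fifth edition, 1979.

\bibitem[KOW26]{KOW} S.~Kuhlmann, T.~Oertel and N.~Wengiel. Davenport constants of high-dimensional integer sets. arXiv:2611.14140, 2026.

\bibitem[MV07]{MV} H.~L. Montgomery and R.~C. Vaughan. \emph{Multiplicative Number Theory I: Classical Theory}. Cambridge University Press, 2007.

\end{thebibliography}

\end{document}
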